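# Error Amplification Beyond Proper Learning: Polynomial Lower Bounds for Misspecified Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When an autoregressive model class cannot represent the data, a learner aims to match the best model in the class up to a factor $C_{\rm apx}$ in squared Hellinger distance. For autoregressive linear models with horizon $H$, the optimal factor for efficient *proper* learners is $\Theta(\sqrt H)$. For learners that may output any policy, the best known lower bound, due to Rohatgi et al. (2025), is smaller than every power of $H$. It also does not cover learners that see the expert's token probabilities.

We prove three results for unrestricted outputs. **(1)** Under the random XOR hypothesis, every polynomial-time learner suffers polynomial error amplification. With $d^{C}$ samples in dimension $d$ it has $C_{\rm apx}=\Omega(H^{1/(8C)})$. With $d^{1+o(1)}$ samples it has $C_{\rm apx}=\Omega(\sqrt H)$, which is optimal. **(2)** These bounds, and the earlier bound under its original assumption, hold even if the learner can query the expert's probabilities at any state. **(3)** Unconditionally, learners that optimize over the class only through token-level losses have $C_{\rm apx}=\Omega(H)$, which is also optimal.

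## 1 Introduction

An autoregressive model is fitted one token at a time and judged on whole sequences. If the model class contains the data distribution, this mismatch costs nothing: maximum likelihood learns the law of a length-$H$ sequence at a rate that does not involve $H$ (Foster et al., 2024). Otherwise, a small modeling error can be multiplied by a factor that grows with $H$. Rohatgi et al. (2025) showed that unlimited computation removes this *error amplification* and that efficient algorithms cannot. This paper studies how large the factor has to be.

### 1.1 Error Amplification for Efficient Learners

Given a policy class $\Pi$ and trajectories from an arbitrary expert $\pi^\star$, the goal is to output $\hat\pi$ with

$$
D_{\mathsf H}^2(\mathbb P^{\hat\pi},\mathbb P^{\pi^\star})\le \epsilon+C_{\rm apx}\cdot\mathrm{OPT},\qquad \mathrm{OPT}:=\min_{\pi\in\Pi}D_{\mathsf H}^2(\mathbb P^{\pi},\mathbb P^{\pi^\star}). \tag{1}
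$$

Consider $d$-dimensional autoregressive linear models with binary tokens and bounded logits. Rohatgi et al. (2025) obtained $C_{\rm apx}=O(H)$ in polynomial time. Their main lower bound (Theorem 5.3) assumes that learning parity with noise (LPN) takes nearly exponential time. It excludes $C_{\rm apx}=e^{\log^{1-c}\max(d,H)}$ for every $c>0$.

Jiang et al. (2026) improved the upper bound to $O(\min\{d,\sqrt H\})$, using $O(d\log(2+H)/\epsilon)$ samples. They also proved that $o(\sqrt H)$ is NP-hard for learners that output a member of $\Pi$ or a context-independent mixture of members. They left unrestricted outputs open.

### 1.2 Our Question: Do Richer Outputs or a More Helpful Expert Remove Amplification?

Nothing in (1) requires $\hat\pi\in\Pi$. The results above are consistent with an efficient improper learner that achieves $C_{\rm apx}=H^{o(1)}$. They are also consistent with $C_{\rm apx}=O(1)$ for an improper learner that sees the expert's token probabilities, as in distillation. Rohatgi et al. (2025, Appendix G.1) pose the latter setting as an open problem. We rule out both possibilities.

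### 1.3 Contributions

**Amplification is polynomial for every efficient learner (Section 3.1).** Under the random XOR hypothesis, a polynomial-time learner with $d^C$ samples has $C_{\rm apx}=\Omega(H^{\alpha})$ for an explicit $\alpha>1/(8C)$. At $C=1$ we get $\alpha=1/2$, matching Jiang et al. (2026).

**Expert queries do not help (Sections 3.1 and 3.2).** This bound allows adaptive queries to the expert's conditional probabilities. We also extend Theorem 5.3 of Rohatgi et al. (2025) to such learners, with its assumption unchanged.

**Token-level oracles are stuck at $H$ (Section 4).** Rohatgi et al. deduce a sub-polynomial lower bound for learners with a maximum likelihood oracle. For classes accessed through such an oracle, we prove the optimal bound $\Omega(H)$.

| Improper learner | Earlier lower bound | This paper | Best upper bound |
|---|---|---|---|
| Polynomial time, $d^{1+o(1)}$ samples | $e^{\log^{1-c}H}$ | $\Omega(\sqrt H)$ | $O(\sqrt H)$ |
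| Polynomial time, $d^{C}$ samples | $e^{\log^{1-c}H}$ | $\Omega(H^{1/(8C)})$ | $O(\sqrt H)$ |
| Either of these, with expert queries | none | as above | $O(\sqrt H)$ |
| Maximum likelihood oracle | $e^{\log^{1-c}H}$ | $\Omega(H)$ | $O(H)$ |

The polynomial bound has two limitations. Its exponent decays with $C$, so we do not obtain one exponent for all polynomial-time learners. It also rests on a different assumption from the earlier bound and, like the lower bound of Jiang et al., takes $d$ large relative to $H$. Theorem 3.2 treats ratios that also depend on $d$.

## 2 Problem Setting: Autoregressive Linear Models and Noisy Parities

**Basic notation.** For $s\in\{\pm1\}^n$ and $S\subseteq[n]$, let $s^S=\prod_{i\in S}s_i$. The *weight* of a multilinear polynomial is the $\ell_1$ norm of its coefficients. We use $D_{\mathsf H}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2\in[0,2]$, which satisfies $D_{\mathsf{TV}}\le D_{\mathsf H}$.

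**Autoregressive linear models.** A context $x\sim\mu$ is followed by tokens $a_1,\dots,a_H\in\{\pm1\}$. We write $\mathbb P^\pi$ for the law of $(x,a_{1:H})$ under a policy $\pi$. A feature map $\phi$ and a convex set $\Theta\subseteq\mathbb R^d$ define $\Pi=\{\pi_\theta:\theta\in\Theta\}$ by

$$
\pi_{\theta,h}(a_h\mid x,a_{1:h-1})\propto\exp\langle\theta,\phi(x,a_{1:h})\rangle .
$$

As in both earlier lower bounds, we require

$$
\|\theta\|_2\le\sqrt d,\qquad \|\phi\|_2\le\sqrt d,\qquad |\langle\theta,\phi\rangle|\le1. \tag{2}
$$

**Learners.** A learner may evaluate $\phi$, project onto $\Theta$, and make adaptive *expert calls*. An expert call returns either a trajectory from $\mathbb P^{\pi^\star}$ or the distribution $\pi^\star_h(\cdot\mid x,a_{1:h-1})$ at a state of the learner's choice. This covers expert densities and interactive imitation learning.

The output describes, in a language fixed in advance, a sampler for $\hat\pi(\cdot\mid x)$. The sampler cannot call the expert, and its running time counts toward the learner's. A learner has *ratio $C_{\rm apx}$ at accuracy $\epsilon$* if (1) holds with probability at least $9/10$ on every instance satisfying (2). It has *budget $T$* if it always makes at most $T$ expert calls, or if its output always has at most $T$ bits.

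**Hardness assumptions.** A $k$-XOR instance is a list $(S_i,y_i)_{i\le m}$ with $S_i\subseteq[n]$, $|S_i|=k$ and $y_i\in\{\pm1\}$.

**Assumption 2.1 (Random XOR).** For all constants $k\ge3$ and $\nu,\delta>0$, no polynomial-time randomized algorithm does both of the following for all large $n$ and $m=\lceil n^{k/2-\delta}\rceil$:

- It accepts with probability at least $3/4$ whenever some $s$ satisfies $s^{S_i}=y_i$ for all but $\nu m$ indices.
- It accepts with probability at most $1/4$ when the pairs $(S_i,y_i)$ are independent and uniform.

This is the usual conjecture that $n^{k/2}$ constraints are needed for efficient strong refutation (see Appendix A). It follows from the hardness of sparse LPN with the same number of samples at every constant noise rate. The next assumption is the one used by Rohatgi et al. (2025).

**Assumption 2.2 (LPN).** Consider independent pairs $(S,b)$ with $S\subseteq[n]$ uniform. Either $b$ is $s^S$ flipped with probability $1/4$, for a fixed unknown $s$, or $b$ is an independent uniform sign. Any algorithm that accepts with probability at least $5/8$ in the first case, for every $s$, and at most $1/2$ in the second case takes time $2^{n^{1-o(1)}}$.

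## 3 Computational Lower Bounds for Improper Learners

### 3.1 A Polynomial Tradeoff Between Samples and Error Amplification

**Theorem 3.1 (Main result).** *Suppose Assumption 2.1 holds. Fix $C\ge1$, let $r\ge1$ be the least integer with $2^{r-1}\ge C$, and set*

$$
\alpha=\frac1{2^{r+1}-2}>\frac1{8C}.
$$

*Fix any $H\ge20\cdot4^{1/\alpha}$. No learner for horizon $H$ has, for all large $d$, running time $\mathrm{poly}(d)$, budget $d^{C+o(1)}$, and ratio*

$$
C_{\rm apx}\le\frac{H^{\alpha}}{36000\,(r+1)}
$$

*at accuracy $1/200$.*

**Implications.** Every learner that runs in time $\mathrm{poly}(d,H,1/\epsilon)$ has budget $d^{C+o(1)}$ at fixed $H$ and $\epsilon$, for some $C$ independent of $H$. Hence **no polynomial-time learner achieves $C_{\rm apx}=H^{o(1)}$**. The theorem even permits arbitrary dependence of time and budget on $H$.

For $C=1,2,4$ the exponents are $1/2$, $1/6$ and $1/14$. The first matches Theorem 1 of Jiang et al. (2026). Thus $\Theta(\sqrt H)$ is the optimal dimension-free ratio for polynomial-time learners with nearly linear sample size, whatever they output.

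A weaker assumption also suffices for a polynomial bound. If random XOR is hard only with $n^{\beta k}$ constraints, for some $\beta\in(0,1/2)$, the exponent is still at least $\beta/(4C)$ (Remark B.5).

**Proof overview.** A bias of $1/L$ per token is visible in a sequence of length $H\approx L^2$. A context on which a model is entirely wrong costs only the probability of that context. So we look for a linear function, bounded by one, that equals $y/L$ on all but an $\eta$ fraction of contexts, where the sign $y$ is hard to predict. This forces $C_{\rm apx}\gtrsim1/\eta$.

We take $y$ to be a parity of $k$ hidden bits and let $\theta$ list the low-degree monomials in all the hidden bits. We then need a polynomial that usually equals the parity. Its degree determines $d$, its weight is $L$, and its error probability is $\eta$. In the earlier proof, the horizon is super-polynomial in $1/\eta$.

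We use an identity that replaces a monomial by $q-1$ monomials of less than half its degree and fails with probability $1/q$. After $r$ rounds the degree is below $k/2^r$ and the weight is about $\eta^{-(2^r-1)}$. For $C\le2^{r-1}$, a budget of $d^C$ then stays below the refutation threshold $n^{k/2}$. Appendix B gives the proof.

### 3.2 Expert Queries under the Original Assumption

**Theorem 3.2.** *Let $M=\max(d,H)$ and $c\in(0,1)$. Consider learners with running time $\mathrm{poly}(M)$ and accuracy $1/200$, with both kinds of expert call allowed.*

1. *Under Assumption 2.2, no such learner has ratio $O(e^{\log^{1-c}M})$.*
2. *If the problem in Assumption 2.2 has no $2^{o(n/\log n)}$-time algorithm, no such learner has ratio $O\big(M^{1/(\log\log M)^{1+c}}\big)$.*

**Implications.** Part 1 contains Theorem 5.3 of Rohatgi et al. (2025) and settles their question about expert densities. The hypothesis of Part 2 says that the algorithm of Blum et al. (2003) is optimal up to the constant in the exponent.

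**Proof overview.** The earlier reduction cannot answer density queries, because its expert depends on a noiseless parity that the reduction does not know. We let the reduction choose the expert's bias and encrypt its sign with several LPN samples. Decryption is a polynomial in the secret with few terms, and the same identity lowers its degree.

## 4 A Tight Barrier for Oracle-Efficient Learners

We now consider classes that are too large to read. Let $\Pi=\Pi_1\times\dots\times\Pi_H$ with $\Pi_h=\{\pi_h^1,\dots,\pi_h^N\}$. A *token-oracle learner with budget $T$* knows $H$, $N$ and $\mu$, and receives $T$ expert trajectories. It accesses $\Pi$ only through at most $T$ adaptive calls of two kinds.

- **Evaluate** takes $(h,j)$ and returns the whole function $\pi_h^j$.
- **Minimize** takes an arbitrary loss $\ell_z:\Delta(\{\pm1\})\to\mathbb R$ for each state $z$. For every $h$ it returns the least $j$ minimizing $\sum_z\ell_z(\pi_h^j(\cdot\mid z))$, where $z$ ranges over the states $(x,a_{1:h-1})$.

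Minimize includes maximum likelihood on any reweighted, relabeled or synthetic dataset. The learner has unlimited computation and may output any policy. In this section it does not see expert densities.

**Theorem 4.1.** *Let $H,T\ge1$ and $N=100HT$. For every token-oracle learner with budget $T$, there is an instance with all token probabilities in $[1/4,3/4]$ and $\mathrm{OPT}\le4/H$ on which*

$$
D_{\mathsf H}^2(\mathbb P^{\hat\pi},\mathbb P^{\pi^\star})\ge1/30
$$

*with probability at least $9/10$. In particular, $C_{\rm apx}\ge H/240$ at accuracy $1/60$.*

**Implications.** Here $\log|\Pi|=H\log(100HT)$, so the theorem covers every learner with budget $\mathrm{poly}(H,\log|\Pi|)$. Boosted log-loss behavior cloning is such a learner and achieves $O(H)$ on these classes (Rohatgi et al., 2025, Corollary 4.4). Those authors ask whether a maximum likelihood oracle yields ratio $H/K$, for every constant $K$, on general classes. For black-box access to the class, the answer is no.

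**Proof overview.** We hide a good policy among random decoys. On typical contexts it predicts about one token correctly. On a $1/(H+1)$ fraction of contexts it predicts all $H$ tokens incorrectly. The two effects cancel exactly within each layer, so each layer of the good policy, taken alone, is distributed as a decoy even given the data. Appendix C gives the proof.

## 5 Conclusion

Neither improper outputs nor expert queries let an efficient learner escape polynomial error amplification. Two questions remain.

- *A single exponent.* Does $\Omega(\sqrt H)$ hold for every polynomial sample size, or can more samples drive the exponent to zero?
- *Joint dependence on dimension.* Is $\min\{d,\sqrt H\}$ optimal when $d$ and $H$ are polynomially related?

# Part I: Additional Discussion

## A Additional Related Work

**Misspecified autoregressive learning.** The idea of spreading a weak signal over the horizon to keep logits bounded is due to Rohatgi et al. (2025). Rare contexts that outweigh common ones appear in their lower bounds for the log-loss, and in an example of Jiang et al. (2026). Theorem 4.1 tunes that effect to an exact cancellation. Theorem 4.7 of Rohatgi et al. proves an $\Omega(H)$ bound in a different model, where the learner is proper, commits to one layer at a time, and faces misspecification $2^{-H}$. Xu et al. (2026) study joint KL divergence, which gives a different benchmark.

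**Hardness of improper learning.** Assumptions like Assumption 2.1 go back to Feige (2002) and Alekhnovich (2003). Polynomial-time refutation is possible with about $n^{k/2}$ constraints (Allen et al., 2015; Barak and Moitra, 2016), and sum-of-squares lower bounds hold below that threshold (Kothari et al., 2017).

The counting argument in Lemma B.1 follows Daniely et al. (2013, 2014). Daniely (2016) linearizes XOR with a polynomial that is correct on most inputs, and reduces noise by taking majorities of equations. We use both ideas. Diakonikolas et al. (2022) apply such polynomials to single neurons, and Rohatgi et al. build on their argument.

**Probabilistic polynomials.** Parity has probabilistic degree $O(\sqrt{k\log(1/\eta)})$ (Alman and Williams, 2015). Our application depends on the weight as much as the degree. Lemma B.2 is a form of the classical duality between Hamming and simplex codes. The contribution here is to iterate it, obtaining an explicit tradeoff between weight and error.

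# Part II: Proofs

## B Proofs of Theorems 3.1 and 3.2 (Computational Lower Bounds)

### B.1 Step 1: From Learners to Tests

**Lemma B.1.** *Let $L\ge1$, $H\ge20L^2$ and $\eta>0$. Suppose a learner for dimension $d$ and horizon $H$ has budget $T$ and ratio at most $1/(400\eta)$ at accuracy $1/200$. Let $m\ge10T+200$. There is a test on lists $(\psi_i,y_i)_{i\le m}$, with $\psi_i\in\mathbb R^d$, $\|\psi_i\|_1\le1$ and $y_i\in\{\pm1\}$, that has the following properties.*

1. *If some $\theta\in[-1,1]^d$ has $\langle\theta,\psi_i\rangle=y_i/L$ for all but $\eta m$ indices, the test accepts with probability at least $0.89$.*
2. *For any fixed $\psi_1,\dots,\psi_m$ and uniformly random $y$, it accepts with probability at most $e^{-m/20}$.*

*Its running time is polynomial in $m$, $d$, $H$ and the running time of the learner.*

**Proof.** Let $\mu$ be uniform on the contexts $x_i=(i,\psi_i)$. Set $\phi(x_i,a_{1:h})=a_h\psi_i$ and $\Theta=[-1,1]^d$. Then (2) holds, and projection is coordinatewise clipping. Under $\pi_\theta$, the tokens at $x_i$ are i.i.d. with mean $\tanh\langle\theta,\psi_i\rangle$.

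Define the expert so that the tokens at $x_i$ are i.i.d. with mean $\tanh(y_i/L)$. An expert call of either kind can be answered by looking up a single label $y_i$.

The test runs the learner on this instance to get $\hat\pi$. With fresh coins it draws $a^i\sim\hat\pi(\cdot\mid x_i)$ for each $i$ and sets

$$
Z_i=\mathbf 1\Big\{y_i\sum_{h}a_h^i>0\Big\},\qquad \bar Z=\frac1m\sum_iZ_i .
$$

It accepts if $\bar Z\ge3/4$.

*Part 1.* The policy $\pi_\theta$ equals the expert on all but an $\eta$ fraction of contexts, so $\mathrm{OPT}\le2\eta$. With probability at least $0.9$, the learner's squared Hellinger error is at most $1/200+1/200$. Its total variation error is then at most $0.1$. Condition on such an output.

Since $\tanh u\ge3u/4$ on $[0,1]$, Hoeffding's inequality shows that under the expert

$$
\Pr\Big[y_i\sum_ha_h\le0\Big]\le e^{-H\tanh^2(1/L)/2}\le e^{-45/8}<0.01 .
$$

Hence $\mathbb E\bar Z\ge0.89$. The $Z_i$ are conditionally independent, so $\Pr[\bar Z<3/4]\le e^{-2m(0.14)^2}<0.001$. The test accepts with probability at least $0.9\cdot0.999>0.89$.

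*Part 2.* Fix the coins of the learner and of the simulated expert. As $y$ varies, the output ranges over a set of at most $2^{T+1}$ samplers. This is immediate if outputs have at most $T$ bits. If the learner makes at most $T$ expert calls, its output is computed by a decision tree of depth $T$ in the labels, which gives the same bound.

For any fixed sampler in this set, the $Z_i$ are independent over the choice of $y$ and the fresh coins. Each has mean at most $1/2$. Hoeffding's inequality and a union bound give acceptance probability at most $2^{T+1}e^{-m/8}$. This is at most $e^{-m/20}$ because $T+1\le m/10$. ∎

### B.2 Step 2: Halving the Degree of a Parity

**Lemma B.2.** *Let $S\subseteq[n]$ and $v:S\to\mathbb F_2^\ell$. For $t\in\mathbb F_2^\ell$ put $S_t=\{i\in S:\langle t,v(i)\rangle=0\}$. Let $b\in\mathbb F_2^\ell$ be uniform. For every fixed $s\in\{\pm1\}^n$, with probability at least $1-2^{-\ell}$,*

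$$
s^S=-\sum_{t\ne0}(-1)^{\langle t,b\rangle}s^{S_t}. \tag{3}
$$

**Proof.** Let $\sigma=b+\sum_{i\in S:\,s_i=-1}v(i)$, which is uniform on $\mathbb F_2^\ell$. Since $s^{S_t}=s^Ss^{S\setminus S_t}$, we have

$$
(-1)^{\langle t,b\rangle}s^{S_t}=s^S(-1)^{\langle t,\sigma\rangle}.
$$

If $\sigma\neq0$, these quantities sum to zero over $t\in\mathbb F_2^\ell$. The term for $t=0$ is $s^S$, which gives (3). ∎

We apply (3) repeatedly to lists of terms, without merging equal monomials until the end. A balanced map $v$ gives exact control of the degree.

**Lemma B.3.** *Let $r\ge1$ and let $q\ge4$ be a power of two. Define*

$$
q_j=q^{2^{j-1}},\qquad k=\prod_{j=1}^r(q_j-1),\qquad D=\prod_{j=1}^r(q_j/2-1).
$$

*Then $k<q^{2^r-1}$ and $2^rD\le k-1$. Given a set $S$ of size $k$, one can efficiently sample a homogeneous multilinear polynomial $P$ of degree $D$ and weight at most $k$ such that $\Pr[P(s)\ne s^S]\le r/q$ for every $s$.*

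**Proof.** The two inequalities follow from $\prod_jq_j=q^{2^r-1}$ and $2^rD=\prod_j(q_j-2)<k$.

Start with the single term $s^S$ and perform $r$ rounds. We maintain that before round $j$ there are $\prod_{i<j}(q_i-1)$ terms, each with coefficient $\pm1$ and degree

$$
\prod_{i<j}(q_i/2-1)\prod_{i\ge j}(q_i-1).
$$

This degree is divisible by $q_j-1$. For each term, take $2^\ell=q_j$, choose $v$ to assume every nonzero value equally often, and substitute (3) with a fresh $b$. Each $t\neq0$ is orthogonal to exactly $q_j/2-1$ of the $q_j-1$ nonzero vectors, so the invariant is preserved. After $r$ rounds there are $k$ terms of degree $D$.

Round $j$ makes at most $q^{2^{j-1}-1}=q_j/q$ substitutions. Each changes the value at $s$ with probability at most $1/q_j$. A union bound over all rounds gives $r/q$. ∎

For Theorem 3.2 the monomials are too short for a balanced $v$, so we choose $v$ at random.

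**Lemma B.4.** *Let $R=2^r\ge2$, let $\lambda$ be a positive integer with $\lambda\le n/(6R^2)$, and put $L=2^{2R\lambda}$. Let $Q$ be a sum of at most $2^\lambda$ monomials in $s$, with coefficients in $[-1,1]$. In time $\mathrm{poly}(n,L)$ one can sample a polynomial $P$ of degree at most $2n/R$ and weight at most $L$ such that $\Pr[P(s)\ne Q(s)]\le(r+1)2^{-\lambda}$ for every $s$.*

**Proof.** In round $j=1,\dots,r$, apply (3) to every term with $\ell=2^j\lambda$ and fresh uniform $v$ and $b$. By induction, there are at most $2^{(2^j-1)\lambda}$ terms before round $j$. Each round therefore changes the value at $s$ with probability at most $2^{-\lambda}$. At the end there are at most $L2^{-\lambda}$ terms, with coefficients in $[-1,1]$.

For fixed $t\neq0$, the set $S_t$ keeps each element of $S$ independently with probability $1/2$. So the degree of each final term is stochastically dominated by $\mathrm{Bin}(n,1/R)$. By the Chernoff bound, it exceeds $2n/R$ with probability at most $e^{-n/(3R)}\le1/L$. Delete all terms of degree above $2n/R$. The probability that anything is deleted is at most $2^{-\lambda}$. ∎

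### B.3 Putting Everything Together: Proof of Theorem 3.1

Minimality of $r$ gives $2^{r-1}<2C$, so $\alpha>1/(8C)$. Suppose that a learner as in the theorem exists.

**Parameters.** Let $q$ be the largest power of two with $q\le(H/20)^\alpha$. Then $q\ge4$, and $q\ge H^\alpha/9$ because $\alpha\le1/2$. Take $k$ and $D$ from Lemma B.3, so that $k\ge3$ and $D\ge1$. Set

$$
L=k,\qquad \nu=1/q,\qquad \eta=10(r+1)/q .
$$

None of these depends on $n$. We have $20L^2\le20q^{1/\alpha}\le H$, and the learner's ratio is at most

$$
\frac{H^\alpha}{36000(r+1)}\le\frac{q}{4000(r+1)}=\frac1{400\eta}.
$$

Let $d=\binom nD$ and $m=\lceil n^{k/2-1/4}\rceil$. Since $CD\le2^{r-1}D\le(k-1)/2$, the learner's budget satisfies

$$
T\le n^{CD+o(1)}\le n^{k/2-1/2+o(1)}.
$$

Hence $m\ge10T+200$ for large $n$, and Lemma B.1 applies.

**Reduction.** Given a $k$-XOR instance $(S_i,y_i)_{i\le m}$, sample a polynomial $P_i$ for each $S_i$ using Lemma B.3. Index the coordinates of $\mathbb R^d$ by the $D$-subsets of $[n]$, and let $\psi_i$ be the coefficient vector of $P_i/L$. Then $\|\psi_i\|_1\le1$. Run the test of Lemma B.1 on $(\psi_i,y_i)_{i\le m}$. The total time is $\mathrm{poly}(n)$.

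**Analysis.** Suppose $s$ satisfies all but $\nu m$ equations, and set $\theta_U=s^U$ for each $D$-subset $U$. Then $\theta\in[-1,1]^d$ and $\langle\theta,\psi_i\rangle=P_i(s)/L$. The expected fraction of indices with $P_i(s)\neq y_i$ is at most $\nu+r/q=\eta/10$. By Markov's inequality, this fraction is at most $\eta$ with probability at least $0.9$. The test therefore accepts with probability at least $0.9\cdot0.89>3/4$.

For a random instance, $y$ is uniform and independent of $(\psi_i)_{i\le m}$. The test accepts with probability at most $e^{-m/20}$. This contradicts Assumption 2.1 with $\delta=1/4$. ∎

**Remark B.5.** Suppose Assumption 2.1 holds only for large $k$ and $m=\lceil n^{\beta k}\rceil$, where $\beta\in(0,1/2)$. Take the least $r$ with $2^r\beta\ge C$. Then $CD\le\beta(k-1)$, and the same proof applies for large $H$. The resulting exponent is $1/(2^{r+1}-2)\ge\beta/(4C)$.

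### B.4 Proof of Theorem 3.2

**Parameters.** Let $R=2^r$ be a function of $n$, chosen below, with $4\le R\le2n^{1/3}$. Let $\lambda$ be the largest odd integer at most $n/(6R^2)$, and set

$$
L=2^{2R\lambda},\qquad H=20L^2,\qquad d=\sum_{j\le2n/R}\binom nj,\qquad \eta=10\big(e^{-\lambda/8}+(r+1)2^{-\lambda}\big).
$$

Since $L\le2^{n/(3R)}$ and $d\le(eR/2)^{2n/R}$, for large $n$ we have

$$
\log M=O\Big(\frac{n\log R}{R}\Big),\qquad \log\frac1\eta=\Omega\Big(\frac n{R^2}\Big). \tag{4}
$$

Suppose that a learner runs in time $T=\mathrm{poly}(M)$ and has ratio at most $1/(400\eta)$ for these parameters. It has budget $T$. Let $m=10T+200$.

**Reduction.** For each $i\le m$, draw $\lambda$ fresh samples $(S_j,b_j)$ and a uniform sign $y_i$. Define

$$
Q_i(s)=\mathrm{Maj}\big(y_ib_1s^{S_1},\dots,y_ib_\lambda s^{S_\lambda}\big).
$$

The multilinear expansion of majority writes $Q_i$ as a sum of at most $2^\lambda$ monomials with coefficients in $[-1,1]$. Sample $P_i$ from Lemma B.4, let $\psi_i\in\mathbb R^d$ be the coefficient vector of $P_i/L$, and run the test of Lemma B.1. The total time is $\mathrm{poly}(M)=2^{O(n\log R/R)}$.

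**Analysis.** If the samples are noisy parities of $s$, Hoeffding's inequality gives $\Pr[Q_i(s)\neq y_i]\le e^{-\lambda/8}$. Hence $\Pr[P_i(s)\neq y_i]\le\eta/10$. With $\theta_U=s^U$, Markov's inequality and Lemma B.1 give acceptance probability at least $0.9\cdot0.89>5/8$.

If the $b_j$ are uniform, the pairs $(S_j,y_ib_j)$ are independent of $y_i$. The vector $\psi_i$ is computed from these pairs and fresh coins. So $y$ is independent of $(\psi_i)_{i\le m}$, and the test accepts with probability at most $e^{-m/20}<1/2$.

It remains to choose $R$ so that the learner's ratio is at most $1/(400\eta)$. By (4), it suffices that the logarithm of the ratio be $o(n/R^2)$.

*Part 1.* Take $R\in[n^{c/3},2n^{c/3})$. Then $\log M\le n$ for large $n$, so the logarithm of the ratio is at most $n^{1-c}+O(1)=o(n/R^2)$. We have solved LPN in time $2^{O(n^{1-c/3}\log n)}$, contradicting Assumption 2.2.

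*Part 2.* Take $R$ within a factor of two of $(\log n)^{1+c/2}$. The function $u/(\log u)^{1+c}$ is increasing for large $u$. By (4), the logarithm of the ratio is therefore

$$
O\Big(\frac{n\log R}{R(\log n)^{1+c}}\Big)=o\Big(\frac n{R^2}\Big).
$$

We have solved LPN in time $2^{O(n\log R/R)}=2^{o(n/\log n)}$. ∎

## C Proof of Theorem 4.1 (Oracle Lower Bound)

### C.1 Construction of the Hard Instance

Let $\mu$ be uniform on $[m]$, where $m=10^6HT^2$, and let $\eta=1/(H+1)$. Independently for each context $x$, draw $w(x),v(x)\in\{-1,0,1\}^H$ as follows.

- With probability $1-\eta$, the context is *typical*. The coordinates of $w(x)$ are independent, equal to each of $\pm1$ with probability $1/(2H)$, and otherwise zero. Set $v(x)=w(x)$.
- With probability $\eta$, the context is *rare*. The vector $w(x)$ is uniform on $\{\pm1\}^H$. Set $v(x)=-w(x)$.

Let $P_v$ be the law of independent tokens with means $v_h/2$. The expert is $\pi^\star(\cdot\mid x)=P_{v(x)}$.

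A *column* $g:[m]\to\{-1,0,1\}$ defines a one-layer policy whose token has mean $g(x)/2$, regardless of the prefix. A *decoy* is a column with independent entries, equal to each of $\pm1$ with probability $\eta$ and otherwise zero. For each layer $h$, draw an independent uniform $J_h\in[N]$. Slot $J_h$ of $\Pi_h$ holds the column $w_h(\cdot)$, and the other slots hold independent decoys.

The policy with indices $(J_1,\dots,J_H)$ equals the expert on all typical contexts. By Chebyshev's inequality, the fraction of rare contexts exceeds $2\eta$ with probability at most $1/(m\eta)\le2\cdot10^{-6}$. Outside this event, $\mathrm{OPT}\le4\eta\le4/H$.

The $T$ sampled contexts are independent of the instance. They are distinct except with probability $T^2/m\le10^{-6}$. In the following steps we condition on any distinct values for them.

### C.2 Step 1: Each Hidden Column Is a Decoy

Fix $x$ and let $a\sim P_{v(x)}$. Given the type of $x$, the pairs $(w_h(x),a_h)$ are independent across $h$, and each $a_h$ is uniform. In particular $a$ is uniform. Since $(1-\eta)/H=\eta$, for $b\in\{\pm1\}$ and $u\in\{\pm1\}^H$ we have

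$$
\Pr[w_h(x)=b,\ a=u]=2^{-H}\Big[\frac{1-\eta}{2H}\Big(1+\frac{bu_h}2\Big)+\frac\eta2\Big(1-\frac{bu_h}2\Big)\Big]=2^{-H}\eta .
$$

Thus $w_h(x)$ has the law of a decoy entry and is independent of the entire sequence $a$. Contexts are independent, and each is sampled at most once. Therefore, **for each fixed $h$, the column $w_h$ has the law of a decoy and is independent of the dataset.**

### C.3 Step 2: The Oracle Does Not Reveal a Hidden Column

For $I\subseteq[H]$, define an experiment $W_I$ by disabling slot $J_h$ in every layer $h\notin I$. Minimize ignores a disabled slot, and Evaluate returns a fixed dummy answer on it. All experiments share the same dataset, columns, indices and learner coins. The real execution is $W_{[H]}$.

Say that a call *hits layer $h$* if it evaluates $(h,J_h)$ or returns $J_h$ in layer $h$. Until its first hit, the real execution agrees with every $W_I$, because deleting a slot other than the least minimizer does not change the least minimizer. Suppose its first hitting call hits layer $h$. Then $W_{\{h\}}$ makes the same call. Layer $h$ is identical in the two experiments, so $W_{\{h\}}$ also hits layer $h$.

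Now consider $W_{\{h\}}$. Condition on $J_h$, the dataset, the coins, and the indices and decoys of the other layers. By Step 1, the $N$ columns of layer $h$ are then i.i.d. decoys. Hence $J_h$ is uniform and independent of the whole execution of $W_{\{h\}}$. Each call names at most one index in layer $h$, so this execution hits layer $h$ with probability at most $T/N$.

By a union bound, the real execution has a hit with probability at most $HT/N=0.01$. Otherwise its output equals the output $\tilde\pi$ of $W_\varnothing$.

### C.4 Step 3: Bounding the Error on Unseen Contexts

The policy $\tilde\pi$ is independent of the vectors $v(x)$ at unsampled contexts. Each such $v$ has the same law as $-v$ and is nonzero with probability at least $1-1/e$. If $v\neq0$, projecting onto a nonzero coordinate gives

$$
D_{\mathsf H}^2(P_v,P_{-v})\ge D_{\mathsf H}^2\big(\mathrm{Ber}(3/4),\mathrm{Ber}(1/4)\big)=2-\sqrt3 .
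$$

By symmetry and the triangle inequality, every fixed law $Q$ on $\{\pm1\}^H$ satisfies

$$
\mathbb E\,D_{\mathsf H}^2(Q,P_v)\ge\tfrac14\,\mathbb E\,D_{\mathsf H}^2(P_v,P_{-v})\ge\tfrac14(1-1/e)(2-\sqrt3)>0.0423 .
$$

Given $\tilde\pi$, its squared Hellinger error is thus at least $1/m$ times a sum of $m-T$ independent variables in $[0,2]$, each with mean above $0.0423$. This quantity has mean above $0.042$ and variance at most $1/m$. By Chebyshev's inequality, it is below $1/30$ with probability at most $1/(m\cdot0.008^2)<0.016$.

The failure probabilities in this appendix sum to less than $0.03$. So with probability at least $0.97$ over the instance and the execution, $\mathrm{OPT}\le4/H$ and the learner's error is at least $1/30$. By averaging, some fixed instance with $\mathrm{OPT}\le4/H$ produces this error with probability at least $0.97$.

Finally, if (1) holds on that instance with probability $9/10$ and $\epsilon=1/60$, then $1/30\le1/60+4C_{\rm apx}/H$. Hence $C_{\rm apx}\ge H/240$. ∎
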